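# The Critical Spot-Checking Budget of Peer Grading: Constant, Iterated-Logarithmic, or Linear

Claude

*Autonomous unpublished manuscript*

***Abstract*— Peer grading needs spot checks because peers who are only compared with one another can agree without working. This article determines how many checks are needed to make diligent, truthful grading the only behavior that survives iterated elimination of strictly dominated strategies. Rewards are bounded, peers differ in reliability and cost, and graders can coordinate on superficial cues. If comparison with honest co-graders would strictly pay for effort, a budget independent of the number $n$ of peers suffices. If it would fall short, a linear budget is necessary, and uniqueness costs only $o(n)$ more checks than the mere existence of an honest equilibrium. The constant-budget mechanism sends each peer a private message. Without private messages, the optimal budget passes through infinitely many orders, $\Theta(\log n)$, $\Theta(\log\log n)$, $\Theta(\log\log\log n)$, and so on, before it becomes constant. Explicit linear programs locate all the thresholds.**

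***Index Terms*— Crowdsourcing, game theory, peer grading, spot-checking, unique implementation.**

## I. Introduction

Peer grading lets a large course evaluate work that its staff cannot read. Its weakness is that careful grading is costly and unobserved. Peer prediction rewards agreement among graders [2], [3], but graders can also agree by following a superficial feature of an assignment [4]. Spot-checking (SC) addresses this by having the instructor grade some assignments personally.

Wang, An, and Jiang [1] study how to divide an SC budget when peers are heterogeneous. In their model, everyone can be made diligent only at a *critical budget* that grows linearly with the class. They close by suggesting that diligent peers might stand in for the instructor through the grading network. This raises a basic question: if the network, the checks, and the bounded rewards are all designed optimally, what is the true critical budget?

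We answer this question for all costs outside a set of measure zero.

1) Whenever comparison with honest co-graders would strictly pay for effort, $O(1)$ checks eliminate every other behavior.
2) For mechanisms without private messages, the critical budget in this region is either constant or $\Theta(\log^{(k)}n)$, where $\log^{(k)}$ is the $k$-fold logarithm. We identify $k$ exactly. The lower bounds allow arbitrary bounded payments and adaptive checks.
3) When peer comparison would fall short, the budget is linear. Its leading constant is the same whether honesty must be the unique outcome or just one equilibrium.

Sections II and III cover earlier work and the model. Section IV states the main theorem and proves the lower bounds. Sections V–VII construct the mechanisms, and Section VIII discusses limitations.

## II. Related Work

### A. Spot-Checking

Jurca and Faltings [5] used trusted reports to remove uninformative equilibria. Gao, Wright, and Leyton-Brown [4] showed that, with cheap shared signals and a fixed checking probability, adding standard peer prediction does not reduce the need for checks. Our cues are their cheap signals. Zarkoob, Fu, and Leyton-Brown [6] optimized report-sensitive checks under dominant strategies. The budgets in [1], [4], and [6] are all linear at fixed rewards. Yu and Zhang [7] instead audit against samples of the cheap signals, making honesty a welfare-dominant equilibrium.

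### B. Hierarchical Supervision

The closest work is that of de Alfaro *et al.* [8], [9]. They obtain constant supervision from a hierarchy of graders, provided that penalties are large enough. Goel and Faltings [10] propagate trust from a few gold tasks. Ichihashi, Li, and Zou [11] prove that hierarchies are optimal for unique implementation when the principal's information is fixed.

Theorems 3 and 4 below locate the exact limit of public mechanisms whose checks ignore the reports. Our main contribution lies beyond that limit, where, to our knowledge, no sublinear budget was known.

### C. Unique Implementation and Enforcement

Disciplining agents in sequence is familiar from Winter [12], Halac, Lipnowski, and Rappoport [13], and Morris, Oyama, and Takahashi [14]. Our condition $\Delta_\infty>0$ is a version of the sequential obedience condition of [14], and our grading graph resembles spatially coupled codes [15].

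Concentrating enforcement on the first violator appears in [16] and [17]. Here the first violator must be located from noisy reports, which is the source of the iterated logarithms. Section VI combines the random shift behind Rubinstein's electronic mail game [18] with the use of Ramsey's theorem to make numerical labels uninformative, as in Moran, Snir, and Manber [19].

## III. Model

There are $n$ peers and $n$ assignments. Each peer writes $l\ge2$ *reviews*. Each assignment is reviewed by $l$ distinct peers other than its author, and these reviews form its *panel*. The qualities $q_j\in\{-1,1\}$ are independent and uniform.

*Peers:* Peers belong to a finite set $\mathcal T$ of publicly known classes. Class $\tau$ has a rational share $f_\tau>0$, and $n>l$ ranges over values for which every $f_\tau n$ is an integer. All other parameters stay fixed as $n$ grows.

Working on a class-$\tau$ review costs $c_\tau$. It reveals a *signal* that equals the quality with probability $p_\tau\in(1/2,1)$, with independent errors. The review's reward must lie in $[0,r_\tau]$. Define

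$$\beta_\tau=2p_\tau-1,\qquad \theta_\tau=\frac{2c_\tau}{\beta_\tau r_\tau}.$$

If a review is paid only for matching a checked quality, $\theta_\tau$ is its critical checking probability. We assume $0<\theta_\tau<1$ and rescale utilities so that $r_\tau=1$.

Grading is blind. Without effort, the graders of an assignment see only its *cue*, which is common to all of them. Cues are i.i.d. and independent of everything else. They take finitely many values, each with probability at least $\omega>0$.

A *strategy* selects one of four actions for each cue: report $1$, report $-1$, work and report the signal, or work and report its opposite. (Working and ignoring the signal is strictly dominated.) The *honest* strategy always works and reports the signal, and all others are *dishonest*. An *idle* strategy never works. As in [1], each review is chosen to maximize its own expected reward minus cost.

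*Instructor:* The instructor commits to a mechanism with the following steps.

1) Draw the grading graph secretly from an announced distribution.
2) Optionally, send each peer a private message from a finite set.
3) Collect all reports, which are made simultaneously.
4) Check at most $K$ assignments, possibly adaptively and at random.
5) Pay each review an amount in $[0,1]$, which may depend on everything observed.

As in [4] and [6], and unlike in [1], effort is never observed. A check reveals only $q_j$. A mechanism is *public* if it sends no messages. Otherwise, each review–message pair of positive probability is a player.

*Instructor's Objective:* A mechanism *enforces honesty* if iterated elimination of strictly dominated strategies leaves only the honest profile. That profile is then the unique Nash and correlated equilibrium. Table I lists the three critical budgets, which satisfy $K_{\rm eq}\le K_{\rm priv}\le K_{\rm pub}\le n$.

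**TABLE I. Critical Budgets**

| Notation | Least $K$ for which |
|---|---|
| $K_{\rm eq}(n)$ | honesty is a Nash equilibrium of some mechanism |
| $K_{\rm priv}(n)$ | some mechanism enforces honesty |
| $K_{\rm pub}(n)$ | some public mechanism enforces honesty |

## IV. Problem Analysis

### A. Notation and Main Result

Let $S$ be a set of reviews on one panel. Its *vote* is the majority with weights $\ln(p_\tau/(1-p_\tau))$, with ties broken by a fair coin. If $S$ is honest, the vote is correct with probability $(1+g(S))/2$, where

$$g(S)=\mathbb E\,\big|\mathbb E[q\mid\text{signals of }S]\big|.$$

The function $g$ is monotone, and $g(\emptyset)=0$.

A *$k$-pattern* $\psi$ describes a panel with ordered seats $1,\dots,l$. It gives each seat $a$ a class $\tau_a$, and it gives the gap between seats $a$ and $a+1$ a *scale* $h_a\in\{1,\dots,k\}$. Seat $b>a$ is a *scale-$h$ successor* of $a$ if $\max(h_a,\dots,h_{b-1})=h$. Put $S_a^0=\{1,\dots,a-1\}$. For $h\ge1$, let $S_a^h$ consist of $S_a^0$ and the scale-$h$ successors of $a$.

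A distribution $\pi$ on patterns is *balanced* if the expected number of class-$\tau$ seats is $lf_\tau$ for every $\tau$. Define

$$V_\tau^h(\pi)=\frac1{lf_\tau}\,\mathbb E_\pi\!\!\sum_{a:\tau_a=\tau}\!g(S_a^h),$$

$$\Delta_k=\max_\pi\min_{\tau,\;1\le h\le k}\big(V_\tau^h(\pi)-\theta_\tau\big),\qquad \Delta_\infty=\max_\pi\min_\tau\big(V_\tau^0(\pi)-\theta_\tau\big).$$

The maxima range over balanced distributions on $k$-patterns and on $1$-patterns, respectively. Each is a linear program independent of $n$. Thus $\Delta_1$ is the incentive surplus from comparing a review with all its co-graders, and $\Delta_\infty$ is the surplus from using only earlier ones.

*Proposition 1:* $\Delta_\infty\le\Delta_{k+1}\le\Delta_k\le\Delta_\infty+(l-1)/k$.

*Proof:* The first inequality holds because $S_a^0\subseteq S_a^h$. For the second, merging scales $k$ and $k+1$ shrinks no $S_a^h$ with $h\le k$. For the third, average over $h$ and note that $S_a^h\ne S_a^0$ for at most $l-1$ scales. □

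***Theorem 1 (Main Result):***

1) If $\Delta_1>0$, then $K_{\rm priv}(n)=O(1)$.
2) If $\Delta_k>0>\Delta_{k+1}$, then $K_{\rm pub}(n)=\Theta(\log^{(k)}n)$. If $\Delta_\infty>0$, then $K_{\rm pub}(n)=O(1)$.
3) If $\Delta_1<0$, there is $\kappa>0$ such that $K_{\rm eq}(n)$, $K_{\rm priv}(n)$, and $K_{\rm pub}(n)$ all equal $(\kappa+o(1))n$.

Theorem 1 follows from Theorems 2–6. By Proposition 1, it omits only cases where some $\Delta_k$ or $\Delta_\infty$ is zero. These form a null set of vectors $\theta$.

### B. Example

Take one class with $l=2$ and $p=0.9$. The second seat always has $g=0.8$. The first has $g=0.8$ at scale $h_1$ and $g=0$ at the other scales. A uniform $h_1$ is optimal, so $\Delta_k=0.4(1+1/k)-\theta$, and every iterated logarithm occurs (Table II). Checking a random subset and paying only for matching it would require about $\theta n$ checks in every row.

**TABLE II. Critical Budgets for $l=2$ and $p=0.9$**

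| Range of $\theta$ | $K_{\rm pub}$ | $K_{\rm priv}$ |
|---|---|---|
| $(4/5,\,1)$ | $\Theta(n)$ | $\Theta(n)$ |
| $(3/5,\,4/5)$ | $\Theta(\log n)$ | $O(1)$ |
| $(8/15,\,3/5)$ | $\Theta(\log\log n)$ | $O(1)$ |
| $(1/2,\,8/15)$ | $\Theta(\log\log\log n)$ | $O(1)$ |
| $\vdots$ | $\vdots$ | $\vdots$ |
| $(0,\,2/5)$ | $O(1)$ | $O(1)$ |

### C. Incentives of a Single Review

We drop the subscript $\tau$ when the class is clear. A review is *paid against a reference* $y\in\{-1,1\}$ if it receives $1$ when its report equals $y$ and $0$ otherwise.

For a strategy, let $\mu$ be the probability of working and reporting the signal, minus the probability of working and reporting its opposite. Then $\mathbb E[\text{report}\cdot q]=\beta\mu$. Every dishonest strategy has $1-\mu\ge\omega$.

*Lemma 1:* Suppose a review is paid against a reference $y$ that its strategy does not affect. Suppose also that $yq$ has mean $G\ge\theta$ and is independent of the triple consisting of $q$, the cue, and the review's signal. Then honesty beats every other strategy by at least $\beta\omega(G-\theta)/2$.

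*Proof:* A strategy that works with probability $e$ has utility $\frac12+\frac\beta2(G\mu-\theta e)$. Since $1-e\le1-\mu$, honesty gains at least $\frac\beta2(G-\theta)(1-\mu)$. □

Let $\lambda=1/(1-\max_\tau p_\tau)$. Given the graph, qualities, cues, and other reports, an honest report takes each value with probability at least $1/\lambda$. This gives the following rule.

*Masking Rule:* Replacing one review's honest strategy by any mixed strategy multiplies the probability of any checking event by at most $\lambda$.

Write $C_s$ for the event that the assignment of review $s$ is checked.

*Lemma 2:* In any mechanism, let every review other than $s$ use a fixed honest or idle strategy. Let $S$ be the random set of honest co-graders of $s$. If some non-idle strategy of $s$ does at least as well as every idle one, then

$$\theta\le\mathbb E\,g(S)+\lambda\,\mathbb P(C_s)/\omega,\tag{1}$$

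where $\mathbb P(C_s)$ is computed with $s$ honest.

*Proof:* Let $E$ be the event that the cue is one on which this strategy works, so $\mathbb P(E)\ge\omega$. Replacing the signal by a fair coin $\xi$ gives a mixture of idle strategies. Denote the resulting law by $\mathbb P'$.

A real signal has density $1+\beta\xi q$ relative to the coin, and $\mathbb E'[\xi q\mathbf 1_E]=0$. Working therefore raises the expected reward $R$ by

$$\beta\,\mathbb E'\big[(R-\tfrac12)\,\xi q\,\mathbf 1_E\big].$$

Let $\mathcal F$ be generated by the graph, the messages, the instructor's coins, all cues and reports, $\xi$, and the qualities of the other assignments. The instructor sees $q$ only by checking it. Hence $C_s\in\mathcal F$, and $R$ is $\mathcal F$-measurable outside $C_s$. Moreover, $\mathbb E'[q\mid\mathcal F]$ is the mean of $q$ given the signals of $S$. The gain is thus at most

$$\tfrac\beta2\big(\mathbb P'(C_s)+\mathbb P(E)\,\mathbb E g(S)\big).$$

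It must cover the cost $\mathbb P(E)\beta\theta/2$. Finally, $\mathbb P'(C_s)\le\lambda\mathbb P(C_s)$ by the masking rule. □

### D. Lower Bounds

Under any fixed profile, $\sum_s\mathbb P(C_s)\le lK$.

*Theorem 2:* If $\Delta_1<0$, then $\kappa:=\inf_nK_{\rm eq}(n)/n>0$.

*Proof:* Apply (1) at an honest equilibrium and average over the $lf_\tau n$ reviews of class $\tau$. This gives

$$\theta_\tau\le V_\tau^1(\pi)+\frac{\lambda K}{\omega f_\tau n},$$

where $\pi$ is the balanced law of a uniformly chosen panel. Some class has $\theta_\tau-V_\tau^1(\pi)\ge|\Delta_1|$. □

*Theorem 3:* Let a public mechanism enforce honesty with budget $K$.

1) If $\Delta_\infty<0$ and the choice of checks ignores the reports, then $K=\Omega(n)$.
2) If $\Delta_{k+1}<0$ for some $k\ge1$, then $K=\Omega(\log^{(k)}n)$.

*Proof:* Rank the $N=nl$ reviews by the round in which their last idle strategy is eliminated, breaking ties arbitrarily. For each review, fix an idle strategy that lasts until that round.

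Fix $s$. Let any set of later-ranked reviews play their fixed idle strategies, and let all others be honest. This profile is still available in the round in which $s$ loses its last idle strategy. A best response to it survives that round, so it is not idle. Hence (1) holds for every such profile. Taking $s$ first and everyone else idle shows that $K\ge1$.

For part 1), let all later reviews be idle. The probabilities $\mathbb P(C_s)$ do not depend on the profile. Averaging (1) gives $\theta_\tau\le V^0_\tau(\pi)+O(K/n)$, where $\pi$ is the law of a uniformly chosen panel ordered by rank. This proves part 1). Part 2) takes three steps.

*Step 1 (Choosing Scales):* Fix a small $\delta$ with $1/\delta$ an integer. A *gap* of a panel is the rank difference between two consecutive members. Put $A_0=0$, and define successively

$$Z_h=\big\lceil lK\lambda^{A_{h-1}+1}/\delta\big\rceil\quad(h\le k+1),\qquad A_h\in\{lZ_h,l^2Z_h,\dots,l^{1/\delta}Z_h\}\quad(h\le k).$$

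The candidate intervals $(A_h/l,A_h]$ are disjoint. We can therefore choose $A_h$ so that a uniformly chosen panel has a gap in $(A_h/l,A_h]$ with probability at most $l\delta$.

Suppose for contradiction that $N\ge Z_{k+1}$, and put $A_{k+1}=N$. Give scale $h$ to gaps in $(A_{h-1},A_h]$. A uniformly chosen panel then has a $(k+1)$-pattern with a balanced law $\pi$.

With probability at least $1-kl\delta$, none of its gaps lies in any $(A_h/l,A_h]$ with $h\le k$. In such a panel, a sum of gaps is at most $A_h$ exactly when each summand is. So a later seat is at rank distance in $(A_{h-1},A_h]$ exactly when it is a scale-$h$ successor.

*Step 2 (Hiding a Review):* Fix $h\le k+1$. Cut the ranking into at most $2N/A_h$ consecutive blocks of length at most $A_h$. For each $s$, consider the profile in which the following reviews are idle:

- the $A_{h-1}$ reviews immediately after $s$;
- all reviews beyond the block of $s$.

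Every honest later co-grader of $s$ is then at distance in $(A_{h-1},A_h]$.

Let $\mathbb Q$ be the law when only the reviews beyond the block are idle. It is the same for all $s$ in the block. The masking rule gives $\mathbb P(C_s)\le\lambda^{A_{h-1}}\mathbb Q(C_s)$. Summing within blocks and then over blocks, with each $s$ evaluated at its own profile, we get

$$\sum_s\lambda\,\mathbb P(C_s)\le\frac{2N}{A_h}\,\lambda^{A_{h-1}+1}\,lK\le2\delta N.$$

*Step 3 (Averaging):* Averaging (1) over class $\tau$ now gives

$$\theta_\tau\le V_\tau^h(\pi)+\frac{kl\delta}{f_\tau}+\frac{2\delta}{\omega f_\tau}\qquad\text{for all }\tau\text{ and }1\le h\le k+1.$$

For small $\delta$, this contradicts $\Delta_{k+1}<0$. Hence $N<Z_{k+1}$.

We have $K\le A_1=O(K)$ and $A_h=O(Z_h)$, so $\log Z_{h+1}=O(A_h)$ for $1\le h\le k$. Taking logarithms $k$ times gives $\log^{(k)}n=O(K)$. □

## V. An Order-Optimal Public Mechanism

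We arrange the peers along a line and test them at $k$ scales. Consider the first position not yet known to be honest. If the peers ahead of it look dishonest at every scale, the instructor can locate it and check it. Otherwise, the peers at some scale are nearly honest and can serve as references. In both cases, effort pays.

### A. Grading Graph

Fix a balanced $\pi$ on $k$-patterns and integers $1\le D_1\le\dots\le D_k$. The following constants do not depend on $n$. Choose a small $\eta\le1/5$ and put $\varepsilon=\eta/(2l)$. Then choose a large $B$ with all $f_\tau B$ integral, and a large integer $T_0\ge2/\varepsilon$. Finally, let $n$ be large.

Form $T=\lfloor(n-l)/B\rfloor$ numbered *cells*, each with $f_\tau B$ peers of class $\tau$. The remaining peers are *spare*. Cells $t$ with $T_0<t\le T-T_0$ are *inner*. All peers outside inner cells are *boundary peers*, and there are $O(1)$ of them. Put

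$$m(u)=\min(u,T-u),\qquad L_h(u)=\min\big(D_h,\varepsilon m(u)\big),\qquad W_h(t)=\lceil4lL_h(t)\rceil.$$

For inner $t$, we have $L_h(t)\le W_h(t)\le5lL_h(t)\le m(t)/2$.

Each cell has a *group* of $lf_\tau B$ seats for each class $\tau$. The corresponding reviews occupy each group in an independent, uniformly random order. Seats are joined into panels as follows.

1) *Probe Panels:* For each $\tau$ and each $2\le t\le T-l$, join one class-$\tau$ seat from each of the cells $\lfloor t/2\rfloor,t,t+1,\dots,t+l-2$. This uses at most $l+1$ seats per group.

2) *Regular Panels:* Draw *anchors* $u$ from a Poisson process of rate $(1-2\eta)B$ on $[1/\varepsilon,T-1/\varepsilon]$. For each anchor, independently draw $\psi\sim\pi$ and uniform $U_1,\dots,U_{l-1}\in[1,2]$. Set
$$u_1=u,\qquad u_{a+1}=u_a+U_aL_{h_a}(u).$$
This *proposal* requests a class-$\tau_a$ seat in cell $\lceil u_a\rceil$ for each $a$. These cells increase strictly and do not exceed $T$. Accept the proposal if none of its groups receives more requests than it has non-probe seats.

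3) *Remaining Panels:* The number of unused reviews is a multiple of $l$, and it is at least $l^2$ because of the spare peers. List them peer by peer and deal them cyclically into the remaining panels. No panel receives a peer twice.

Each panel is now compatible with $n-l$ authors, and each author with $n-l$ panels. Hall's theorem matches panels to assignments without self-grading.

The *probe data* are the occupants of the probe seats and their reports. Appendix A proves the following lemma.

*Lemma 3:* Fix a pure profile, and let $s$ be a class-$\tau$ review in an inner cell $t$. For large $B$, the following hold.

1) Review $s$ takes a probe seat with probability at most $\eta$. Given any probe data in which it does not, it takes seat $a$ of a regular panel with pattern $\psi$ with probability at least $(1-4\eta)\pi(\psi)/(lf_\tau)$, whenever $\tau_a=\tau$.
2) Suppose that, in each class, at most an $\eta$ fraction of the reviews in cells $t+1,\dots,t+W_h(t)$ are dishonest. Then the probability that $s$ is on a regular panel with a dishonest scale-$h$ successor is at most $10l^2\eta$.

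### B. Checks and Rewards

Let $z$ and $z'$ be the reports from cells $t$ and $\lfloor t/2\rfloor$ on probe panel $(t,\tau)$. Its *score* is

$$Y_{t,\tau}=1-zz'/\beta_\tau^2.$$

If cell $\lfloor t/2\rfloor$ is honest, then $\mathbb EY_{t,\tau}$ is the average of $1-\mu$ over the class-$\tau$ reviews of cell $t$.

For inner $t$ and $W\le m(t)/2$, the *window* of length $W$ consists of cells $t+1,\dots,t+W$. It is *flagged* if some class has average score above $\omega\eta/2$ there. It is *dirty* if some class has more than an $\eta$ fraction of dishonest reviews there.

Each score in this window compares a cell with one that precedes $t$. If all cells before $t$ are honest, the scores of each class are independent and bounded. Hoeffding's inequality [20] then gives a constant $\alpha>0$, independent of $B$, $T_0$, and $n$, such that

$$\begin{aligned}\mathbb P(\text{flagged})&\le|\mathcal T|e^{-\alpha W}&&\text{for an entirely honest window},\\ \mathbb P(\text{not flagged})&\le e^{-\alpha W}&&\text{for a dirty window}.\end{aligned}\tag{2}$$

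Set $D_{k+1}=n$ and $D_h=\lceil(2/\alpha)\ln D_{h+1}\rceil$. For large $n$, these increase with $h$, and $D_1=\Theta(\log^{(k)}n)$. An inner cell $t$ is a *suspect* if its windows of lengths $W_1(t),\dots,W_k(t)$ are all flagged.

**Algorithm 1: Multiscale Spot-Checking**

1. Check every assignment reviewed by a boundary peer. Pay boundary reviews against the quality.
2. If there is a suspect, let $\hat t$ be the first. Check every assignment reviewed by cells $\hat t,\dots,\hat t+5lD_1$.
3. Pay a review from inner cell $t$ in seat $a$ of a regular panel as follows.
   - If $t$ is a suspect and $t\le\hat t+5lD_1$, pay it against the quality.
   - If $t$ is not a suspect, take the least $h$ whose window is not flagged, and pay it against the vote of $S_a^h$.
4. Pay every other review against a fair coin.

### C. Mechanism Property Analysis

*Theorem 4:* If $\Delta_k>0$, then $K_{\rm pub}(n)=O(\log^{(k)}n)$. If $\Delta_\infty>0$, then $K_{\rm pub}(n)=O(1)$.

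*Proof:* Let $\pi$ attain $\Delta_k$. Algorithm 1 always uses $O(D_1)$ checks. Honesty is strictly dominant for boundary reviews, by Lemma 1 with $G=1$.

Fix a review $s$ in an inner cell $t$, and any pure profile that is honest before cell $t$. We show that honesty is the strict best response of $s$. The honest profile is then an equilibrium, and induction on $t$ eliminates everything else.

If $s$ takes a probe seat, its reference is a coin. Otherwise its strategy does not affect the probe data. We may therefore compute the probe data with $s$ honest.

*Step 1 (Ideal Reference):* Define the ideal reference of $s$ to be a coin if $s$ is not on a regular panel. On a regular panel, it is the quality if $t$ is a suspect. Otherwise it is the vote prescribed by Algorithm 1, computed from signals instead of reports. (Signals are drawn whether or not they are observed.)

The quality, cue, and signals of a regular panel are independent of the graph and the probe data. Hence Lemma 1 applies to the ideal reference, and Lemma 3 gives

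$$G\ge(1-5\eta)\min_{1\le h\le k}V_\tau^h(\pi)\ge\theta_\tau+\Delta_k-5\eta.$$

*Step 2 (Failure Events):* Earlier seats of the panel lie in earlier cells and are honest. The actual and ideal references can therefore differ only if

- (a) some $t'<t-5lD_1$ is a suspect;
- (b) one of the $k$ windows of $t$ is dirty but not flagged; or
- (c) for some $h$, window $h$ is not dirty, yet $s$ has a dishonest scale-$h$ successor.

For (a), take an inner $t'<t-5lD_1$ and the largest $h\le k$ with $t'+5lD_h<t$. Window $h$ of $t'$ is entirely honest, and $t-t'\le5lD_{h+1}$. Also,

$$e^{-\alpha W_h(t')}\le e^{-\alpha D_h}+e^{-\alpha\varepsilon m(t')}.$$

By (2), event (a) has probability at most

$$|\mathcal T|\Big(\sum_{h=1}^k5lD_{h+1}e^{-\alpha D_h}+2\sum_{i\ge T_0}e^{-\alpha\varepsilon i}\Big).$$

Since $e^{-\alpha D_h}\le D_{h+1}^{-2}$, this is at most $\eta$ for large $T_0$ and $n$. Event (b) has probability at most $ke^{-\alpha\min(D_1,\varepsilon T_0)}\le\eta$. By Lemma 3, event (c) has probability at most $10kl^2\eta$.

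*Step 3 (Margin):* Rewards lie in $[0,1]$, so honesty beats every other strategy by at least

$$\tfrac12\beta\omega(\Delta_k-5\eta)-2(2+10kl^2)\eta.$$

This is positive for small $\eta$.

If $\Delta_\infty>0$, take $k=1$, $D_1=1$, and $\pi$ attaining $\Delta_\infty$. Omit line 2 of Algorithm 1, and pay inner reviews on regular panels against the vote of $S_a^0$. Step 1 applies with $V_\tau^0$, and there are no failure events. □

## VI. Constant Budget With Private Messages

The profiles in Theorem 3 use knowledge of how far apart the reviews are. We now give peers private *tickets* that support the same induction but conceal these distances.

*Theorem 5:* If $\Delta_1>0$, then $K_{\rm priv}(n)=O(1)$.

### A. Modified Mechanism

Use the graph of Section V with $k=1$, $D_1=1$, and $\pi$ attaining $\Delta_1$. The spare peers are fixed publicly. All others are allocated to cells secretly and uniformly at random, subject to the class counts.

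Choose constants $D$ and $T_0\ge\max(2D,2/\varepsilon)$ such that

$$|\mathcal T|\Big(\sum_{i\ge D}e^{-\alpha i}+2\sum_{i\ge T_0}e^{-\alpha\lfloor i/2\rfloor}\Big)\le\eta.\tag{3}$$

An inner cell $t$ is now a suspect if *every* window with $D\le W\le m(t)/2$ is flagged. In Algorithm 1, replace $5lD_1$ by $D$, and let each vote use all co-graders. The budget is $O(1)$.

Suppose the cells before $t$ are honest. Every inner $t'<t-D$ then has an entirely honest window of length $\min(t-t'-1,\lfloor m(t')/2\rfloor)\ge D$. By (2) and (3),

$$\mathbb P(\text{some }t'<t-D\text{ is a suspect})\le\eta.\tag{4}$$

Let $\mathcal C$ be the finite set of lists that assign one strategy to each of the $nl$ reviews. Condition on a non-spare review $s$ lying in inner cell $t$. Let earlier cells be honest, and let the members of each later cell $t'$ follow a list $\chi_{t'}\in\mathcal C$. Define

$$\varphi_{s,t}(\chi_{t+1},\dots,\chi_{T-1})$$

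as the probability that $t$ is not a suspect while $s$ is on a regular panel with a dishonest successor. Behavior in cells $t$ and $T$ does not affect this event.

*Lemma 4:* If the lists are i.i.d. with any law, then $\mathbb E\varphi_{s,t}\le l\eta$.

*Proof:* Condition on the members of cell $t$. Let $d_\tau$ be the probability that a uniformly chosen class-$\tau$ review from the other cells is dishonest under a random list. If every $d_\tau\le\eta$, a union bound over the successors suffices.

Suppose instead that some $d_\tau>\eta$. In a window of length $W$, the peers whose class-$\tau$ reports are tested form a sample without replacement. Given these peers, the scores are independent. The moment generating function of their sum is thus the average of a product of $W$ nonnegative factors, sampled without replacement. By Maclaurin's inequality, it is at most the $W$th power of the average factor.

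Hoeffding's bound therefore holds as for sampling with replacement, with mean score above $\omega\eta$. So $t$ fails to be a suspect with probability at most $\sum_{W\ge D}e^{-\alpha W}\le\eta$. □

### B. Tickets

The next lemma, proved in Appendix B, extends this bound to arbitrary ticket-dependent behavior.

*Lemma 5:* There are an integer $M$ and random integers $0=v_1<v_2<\dots<v_T=M$ with the following property. For every non-spare review $s$, every $I\subseteq\mathbb N$, and every map $\chi:\mathbb N\to\mathcal C$,

$$\mathbb E\sum_{t\text{ inner}}\mathbf 1\{v_t\in I\}\Big(\varphi_{s,t}\big(\chi(v_{t+1}-v_t),\dots,\chi(v_{T-1}-v_t)\big)-l\eta\Big)\le l\eta.\tag{5}$$

Draw $v$ as in Lemma 5 and $X$ uniformly from $\{0,\dots,M\}$, independently of each other and of the graph. Each peer in cell $t$ is told only the ticket $X+v_t$.

*Proof of Theorem 5:* Honesty is strictly dominant for spare peers. For the others, we use induction on the ticket. Fix a review $s$ with ticket $x$, and any pure profile that is honest at all smaller tickets. Let $\chi(i)$ be the list played at ticket $x+i$, defined arbitrarily for impossible tickets. Put $I=[x-M,x]\cap\{0,1,2,\dots\}$.

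Given $x$, the probability that the offsets are $v$ and that $s$ lies in cell $t$ is proportional to

$$\mathbb P(v)\,\mathbf 1\{v_t\in I\}.$$

The set $I$ contains $0$ or $M$, so cells $1$ and $T$ together have weight at least $1$. By (5), the weighted sum of $\varphi_{s,t}$ over inner cells is at most $l\eta$ times the total weight. The event measured by $\varphi$ therefore has probability at most $l\eta$ given $x$.

For every possible $(v,t)$, the earlier cells hold smaller tickets and are honest, so (4) applies. The actual reference thus differs from the ideal reference of Theorem 4 with probability at most $(l+1)\eta$.

The ideal reference has $G\ge\theta+\Delta_1-5\eta$ in inner cells. In boundary cells the reference is the quality, so $G=1$. By Lemma 1, honesty wins by at least

$$\tfrac12\beta\omega(\Delta_1-5\eta)-2(l+1)\eta,$$

which is positive for small $\eta$. There are finitely many tickets, so the induction terminates. □

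The margins in Theorems 4 and 5 do not shrink with $n$. Both mechanisms therefore tolerate peers who overlook sufficiently small constant gains. They also work when a peer chooses all $l$ strategies jointly to maximize total utility. Indeed, one review affects that peer's other rewards only from a probe seat, which changes the margin by at most $l\eta$.

## VII. The Linear Regime

*Theorem 6:* With $\kappa=\inf_nK_{\rm eq}(n)/n$, we have $K_{\rm pub}(n)\le(\kappa+o(1))n$.

*Proof:* Fix $\zeta\in(0,1)$. Take a mechanism $\mathcal M$ for some number $n_0$ of peers that has an honest equilibrium and budget at most $(\kappa+\zeta)n_0$. Draw its graph and messages, select an assignment uniformly, and order its panel at random. The resulting $1$-pattern has a balanced law $\pi$.

Define a *panel rule* for a real panel with pattern $\psi$.

- With probability $\zeta$, check the assignment and pay against its quality.
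- Otherwise, repeat the preceding experiment conditioned on $\psi$, identifying the selected assignment with the real one. Simulate the other assignments with honest graders. Run $\mathcal M$, check the real assignment if $\mathcal M$ requests it, and pay as $\mathcal M$ does.

An honest panel with $\psi\sim\pi$ is checked with probability at most $\kappa+2\zeta$.

Now consider a class-$\tau$ review with honest co-graders, whose position $(\psi,a)$ has law $\pi(\psi)\mathbf 1\{\tau_a=\tau\}/(lf_\tau)$. In the simulation it acts as a uniformly chosen class-$\tau$ review of $\mathcal M$, so no deviation gains there. Honesty therefore wins by at least $\gamma=\zeta\beta\omega(1-\theta)/2$.

Run the mechanism of Section V with $k=1$ and this $\pi$. In addition, apply the panel rule to regular panels in increasing order of anchor, halting after $\lfloor(\kappa+3\zeta)n\rfloor$ checks. Replace the payments based on votes by those of the panel rule, or by $1/2$ after halting.

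Consider the inductive step for a review $s$ in inner cell $t$. Panels processed before that of $s$ have anchors at most $t$. Each spans $O(\log n)$ cells, so all but $O(\log n)$ of them lie entirely before cell $t$ and are honest. The number of checks spent on these honest panels is dominated by a Poisson variable of mean $(\kappa+2\zeta)n$. Hence halting affects $s$ with probability $o(1)$.

The bounds on events (a)–(c) in Theorem 4 did not use the sign of $\Delta_1$. Except with probability $O(\eta)+o(1)$, the payment on a regular panel therefore equals an ideal payment. This ideal is payment against the quality if $t$ is a suspect, and the panel rule with honest co-graders otherwise.

Given probe data in which $s$ takes no probe seat, Lemma 3 places its position within total variation distance $4\eta$ of the law above. So honesty wins by at least $\gamma-O(\eta)-o(1)$, which is positive for small $\eta$ and large $n$. The budget is $(\kappa+3\zeta)n+O(\log n)$, and $\zeta$ was arbitrary. □

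## VIII. Conclusion

A linear SC budget is needed when honest co-graders cannot supply enough incentive for effort. When they strictly can, uninformative equilibria can be removed with a constant number of checks. Without private messages, the cost is at most logarithmic, and linear programs determine its exact order.

The results have several limitations.

1) They are asymptotic. The constants are large, the ticket alphabet comes from a compactness argument, and the number of elimination rounds grows with $n$.
2) Class parameters are known, and cues have a fixed finite range and are independent of quality. Peers do not exchange tickets or discover the graph.
3) The lower bounds concern binary reports and review-by-review optimization, as in [1].
4) The budget exactly at the thresholds is not determined in general.

## Appendix A: Proof of Lemma 3

For fixed $\psi$, $U$, and $a$, the map $u\mapsto u_a$ is piecewise linear with slopes in $[1-\eta,1+\eta]$. Since $T_0\ge2/\varepsilon$, its range contains $(t-1,t]$ for every inner $t$. The anchors that send seat $a$ to a given cell therefore have measure at most $1/(1-\eta)$. For an inner cell, they have measure at least $1/(1+\eta)$.

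The number of requests to a class-$\tau$ group is thus Poisson with mean at most

$$\frac{1-2\eta}{1-\eta}\,lf_\tau B\le(1-\eta)lf_\tau B,$$

while at least $lf_\tau B-l-1$ seats are free. By the Mecke formula [21], the other points of a Poisson process, seen from one of its points, have the original law. For large $B$, a proposal is therefore accepted with probability at least $1-\eta$, whatever its anchor and marks. We also take $B$ large enough that $(l+1)/(lf_\tau B)\le\eta$, which bounds the probability of a probe seat.

For part 1), the expected number of accepted seats of kind $(\psi,a)$ in the group of $s$ is at least

$$\frac{(1-2\eta)(1-\eta)}{1+\eta}\,B\pi(\psi)\ge(1-4\eta)B\pi(\psi).$$

The proposals are independent of the probe data. Given those data, $s$ is uniform over at most $lf_\tau B$ non-probe seats. This proves part 1).

For part 2), bound accepted proposals by all proposals. The group of $s$ receives at most $lf_\tau B$ requests in expectation, and $s$ takes any given seat with probability $1/(lf_\tau B)$. It thus suffices to fix $\psi,u,U_1,\dots,U_{a-1}$ with $\lceil u_a\rceil=t$, and to show that each scale-$h$ successor $b$ is dishonest with probability at most $10l\eta$.

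We have $|t-u|\le\eta m(u)+1\le m(u)/2$, and hence $L_h(t)/2\le L_h(u)\le2L_h(t)$. All gaps from $a$ to $b$ have scale at most $h$, so

$$t<\lceil u_b\rceil\le t+W_h(t).$$

One of those gaps is uniform on an interval of length $L_h(u)$. Each cell of the window therefore receives seat $b$ with probability at most $1/L_h(u)\le10l/W_h(t)$. The occupant is uniform within its group, and summing over the window gives $10l\eta$. □

## Appendix B: Proof of Lemma 5

Write $\Psi(v;s,I,\chi)$ for the sum in (5). It depends on $v$ only through $v_2<\dots<v_{T-1}$. For fixed $M$, it is the payoff of a finite zero-sum game.

Suppose the lemma fails. For each $M\ge T$, the minimax theorem gives a law of $(s,I,\chi)$ under which $\mathbb E\Psi>l\eta$ for every $v$ with $v_{T-1}<M$. These triples form a compact metrizable space in the product topology, and each $\Psi(v;\cdot)$ is continuous. A weak limit point is therefore a single law satisfying

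$$\mathbb E\Psi(v;s,I,\chi)\ge l\eta\quad\text{for all }0<v_2<\dots<v_{T-1}.\tag{6}$$

Under this law, for positive integers $w_0<\dots<w_L$, consider the distribution of

$$\big(s,\ \mathbf 1\{w_0\in I\},\ \chi(w_1-w_0),\dots,\chi(w_L-w_0)\big).$$

For each $L$, it lies in a fixed finite-dimensional simplex.

Ramsey's theorem states that every finite coloring of the $(L+1)$-subsets of an infinite set has an infinite monochromatic subset. Apply it to successively finer partitions of these simplices, and diagonalize. This yields an infinite set $H$ such that, for each $L$, the distribution converges to a limit $\Lambda_L$ as $w_0\to\infty$ with all $w_i\in H$.

Deleting any one of the last $L$ coordinates turns $\Lambda_L$ into $\Lambda_{L-1}$. The $\Lambda_L$ are therefore the marginals of a random sequence $(s,\iota,\chi_1,\chi_2,\dots)$, with $\iota\in\{0,1\}$. Given $(s,\iota)$, all increasing subsequences of $(\chi_i)$ have the same law. Ryll-Nardzewski's theorem states that an infinite sequence with this property is a mixture of i.i.d. sequences [22, Theorem 1.1].

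Now take $v_2,\dots,v_{T-1}\in H$ with $v_2\to\infty$. The term for cell $t$ in $\mathbb E\Psi$ converges to

$$\mathbb E\big[\iota\,\big(\varphi_{s,t}(\chi_1,\dots,\chi_{T-1-t})-l\eta\big)\big],$$

which is at most $0$ by Lemma 4. This contradicts (6). □
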